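# Age-Optimal Coding for the Two-User Gaussian MIMO Broadcast Channel with One Long Update in Flight per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study status updating over a two-user Gaussian MIMO broadcast channel with fixed, known channel matrices and no feedback. Updates are long, they must be decoded with vanishing error probability, and each user has at most one update in flight. For any numbers of antennas, we determine exactly which generation times and deadlines can be met by arbitrary codes. This gives a variational characterization of the whole age of information (AoI) region. The optimal scheme is rate splitting: dirty paper coding (DPC) is superposed on a common tree code that each user decodes at its own deadlines. Although DPC achieves the capacity region, scheduling rates inside that region is not age-optimal in general. For an explicit class of channels we also find, in closed form, how fast one user's AoI can approach its minimum as the other's grows. In this limit, the excess AoI under the best DPC schedule can exceed the optimum by a factor arbitrarily close to three.

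## I. Introduction

The age of information (AoI) [1] measures how long ago the newest update held by a monitor was generated. Minimizing it differs from maximizing throughput even on a single link [2]. For broadcast networks, much of the literature lets the transmitter serve one user at a time, as in [3]. On erasure channels with feedback, coding across users is known to lower the AoI [4].

Feng and Yang [5] studied AoI with linear precoding over a noise-free MIMO broadcast channel. They named noisy channels, and the tradeoff among the users' ages, as directions for further work. Feng, Gong and Zhang [6] recently characterized the minimum summed AoI of the noise-free model for all parameters. Their starting point is a separation theorem: every set of deadlines that linear precoding can meet can also be met by scheduling raw symbols.

With Gaussian noise, the capacity region is achieved by dirty paper coding (DPC) [7], [8]. The natural counterpart of [5], [6] is therefore to schedule rate pairs from this region over time. The capacity theorem does not justify doing so, because it concerns messages that start and end together. For messages with individual start and finish times, feasibility conditions for multiple access and degraded broadcast channels are derived in [9]. Reference [10] gives an inner bound for networks with different decoding times, and [11] gives second-order achievability results for Gaussian broadcast with different arrivals and deadlines. Rate splitting improves on DPC under imperfect channel knowledge [12], and the AoI of particular short-packet rate-splitting schemes is studied in [13], [14]. We know of no matching converse for staggered messages on a non-degraded Gaussian MIMO broadcast channel.

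This paper gives one. We consider two users, fixed and known channel matrices, no feedback, long updates with vanishing error probability, and at most one update in flight per user. We make three contributions.

First, we characterize the generation times and deadlines that can be met by any code (Theorem 1). The condition is a finite convex feasibility problem in log-determinants. It removes all coding questions from AoI minimization (Corollary 1).

Second, we show that separation fails in the presence of noise. Under a positive definite covariance constraint, it fails for a pair of updates on every non-degraded channel whose matrices have full column rank. An example shows that it also fails for the long-term average AoI (Theorem 2). For a class of channels, we compute one end of the optimal AoI tradeoff, and of the DPC tradeoff, in closed form (Theorem 3).

Finally, we introduce a way to prove converses for staggered messages. We assign to any code a backlog, namely the mutual information between what one receiver has already observed and what the other will observe before its deadline. We then show that it obeys the same law as the decoding backlog of our scheme.

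Several ingredients are borrowed. The signal layers are those that achieve capacity with a common message, and we use the extremal inequality that Geng and Nair [15] proved for that problem. Tree codes are a standard tool for streaming, as in [16]. The gain over DPC comes from the mechanism behind piggyback coding [17], with overheard signals in place of a cache.

*Notation:* Logarithms are natural, $\bar k=3-k$, and $(a)_+=\max\{a,0\}$. The symbol $\preceq$ denotes the positive semidefinite order.

## II. Problem Formulation

A transmitter with $M$ antennas serves two users. In each channel use, user $k$ observes
$$\mathbf y_k=\mathbf H_k\mathbf x+\boldsymbol\xi_k .$$
The nonzero matrices $\mathbf H_k\in\mathbb R^{N_k\times M}$ are known to all parties. The noise vectors are independent $\mathcal N(\mathbf 0,\mathbf I)$, and there is no feedback.

Every channel use must satisfy $\mathbb E[\mathbf x\mathbf x^{\mathsf T}]\in\mathcal S$. Here $\mathcal S$ is a compact convex set of positive semidefinite matrices that is closed downward under $\preceq$ and contains a positive definite matrix. Total power, per-antenna power and covariance constraints are special cases. Channel use $i$ takes place at time $i/n$, and we let $n\to\infty$. All parties share a random variable $\omega$ that is independent of the updates and the noise.

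**Definition 1 (Timetable).** A timetable lists, for each user, pairwise disjoint windows $(s,d]$ with $0\le s<d$, each with a size $B>0$. The corresponding update is generated at time $s$ and is due at time $d$. Windows of different users may overlap arbitrarily.

Disjointness is the rule of one update in flight per user. An analogous rule costs nothing in the noise-free model [6]. Here it is an assumption.

**Definition 2 (Deliverable timetable).** A finite timetable is deliverable if there is a sequence of codes with the following properties.

- The updates are independent and uniform, and an update of size $B$ has entropy $nB+o(n)$.
- The input at time $t$ is a function of $\omega$ and the updates with $s<t$.
- Each update is decoded from $\omega$ and all outputs of its user up to time $d$, with error probability tending to zero.

An infinite timetable is deliverable if all its finite subsets are.

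When we discuss AoI, all updates of user $k$ have a given size $B_k$. The age $\delta_k(t)$ equals $t$ minus the generation time of the freshest update of user $k$ that is due by time $t$. It equals $t$ if there is no such update. The average AoI is
$$\Delta_k=\limsup_{T\to\infty}\frac1T\int_0^T\delta_k(t)\,dt .$$
The *AoI region* is the closure of the set of pairs that are componentwise at least $(\Delta_1,\Delta_2)$ for some deliverable timetable.

Let $\mathcal C$ be the ordinary capacity region, $C_k$ the single-user capacities, and $C_\Sigma$ the sum capacity. Put $L_k=B_k/C_k$, the shortest possible window of user $k$.

**Definition 3 (DPC schedule).** A DPC schedule for a timetable is a step function $(R_1(t),R_2(t))\in\mathcal C$ such that $\int_s^dR_k\ge B$ for every window $(s,d]$ of user $k$ with size $B$.

## III. Main Results

Let $f_k(\mathbf K)=\frac12\log\det(\mathbf I+\mathbf H_k\mathbf K\mathbf H_k^{\mathsf T})$ and $\mathbf A_k=\mathbf H_k^{\mathsf T}\mathbf H_k$.

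**Definition 4 (Mode).** A mode consists of matrices $\mathbf 0\preceq\mathbf K'\preceq\mathbf K\preceq\mathbf S\in\mathcal S$ and an index $h\in\{1,2\}$. Its common rates $c_1,c_2$ and private rates $p_1,p_2$ are
$$c_k=f_k(\mathbf S)-f_k(\mathbf K),\qquad p_h=f_h(\mathbf K)-f_h(\mathbf K'),\qquad p_{\bar h}=f_{\bar h}(\mathbf K').$$
The compact set $\mathcal Q$ is the convex hull of all vectors $(c_1,c_2,p_1,p_2)$.

We write $(\mathbf S,\mathbf K)_h$ for the mode with $\mathbf K'=\mathbf 0$, in which only user $h$ has a private layer.

**Theorem 1.** *A finite timetable, with disjoint windows for each user, is deliverable if and only if the following holds. There are step functions $(c_1,c_2,p_1,p_2)(t)\in\mathcal Q$ and $m_1(t),m_2(t)\ge0$ such that every window $(s,d]$ of user $k$, with size $B$, satisfies*
$$\int_s^d(p_k+m_k)\ge B, \tag{1}$$
$$\int_t^d(c_k-m_1-m_2)\ge0\qquad\text{for all }t\in[0,d]. \tag{2}$$
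*The functions can be taken constant between consecutive window endpoints.*

Here $m_k$ is the rate at which data of user $k$ enter a common stream. Condition (2) allows a receiver to fall behind this stream, provided that it catches up by each of its own deadlines.

**Corollary 1.** *The AoI region is generated by exactly those timetables whose finite subsets satisfy (1)–(2). For weights $w_1,w_2>0$, let $J^*$ be the infimum of $w_1\Delta_1+w_2\Delta_2$. Let $J_T$ be the infimum of $\frac1T\int_0^T(w_1\delta_1+w_2\delta_2)$ over timetables in $[0,T]$ that satisfy (1)–(2), which is a finite-dimensional problem. Then*
$$J_T\le J^*\le J_T+O(T^{-1/2}).$$

The common stream cannot be dispensed with.

**Theorem 2.**

*(i) Let $\mathcal S=\{\mathbf K:\mathbf 0\preceq\mathbf K\preceq\mathbf S\}$. Suppose that $\mathbf S,\mathbf A_1,\mathbf A_2$ are positive definite and $\mathbf A_1-\mathbf A_2$ is indefinite. Then some deliverable timetable with one update per user has no DPC schedule.*

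*(ii) Let $\mathbf H_1=\mathrm{diag}(\sqrt2,1)$, $\mathbf H_2=\mathrm{diag}(1,\sqrt2)$ and $\mathbf S=P\mathbf I$ in (i). For all sufficiently small $P$, there are sizes $B_1,B_2$ for which a deliverable timetable has $\Delta_1/L_1+\Delta_2/L_2<4.26$, while every timetable with a DPC schedule has $\Delta_1/L_1+\Delta_2/L_2>4.44$.*

Our last result describes the end of the tradeoff where user 2 is nearly as fresh as it would be alone. Let $D(a)$ be the infimum of $\Delta_2-\frac32L_2$ over deliverable timetables with $\Delta_1\le a$. Define $D_{\mathsf{DPC}}(a)$ in the same way for timetables with a DPC schedule. Put
$$\kappa=\sup\Big\{\frac{R_1}{C_2-R_2}:(R_1,R_2)\in\mathcal C,\ R_1>0\Big\}.$$
We assume that user 1 hears some layer of an optimal signal for user 2 better than user 2 does:

**(H)** Some mode $(\mathbf S,\mathbf K)_2$ has $f_2(\mathbf S)=C_2$ and $c_1>c_2$.

**Theorem 3.** *If (H) holds and $\kappa<\infty$, then for all $B_1,B_2>0$,*
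$$\lim_{a\to\infty}aD(a)=\frac{3B_1L_2}{4\max\{\kappa C_2,\,3C_\Sigma\}},\qquad \lim_{a\to\infty}aD_{\mathsf{DPC}}(a)=\frac{3B_1L_2}{4\max\{\kappa C_2,\,3C_1\}} .$$
*Both limits are unchanged if windows of the same user may overlap. The ratio of the second limit to the first is at most 3, and its supremum over such channels equals 3.*

Sections IV and V prove Theorem 1, and Sections VI and VII prove Theorems 2 and 3. The Appendix contains the proofs of Lemma 1 and Corollary 1.

## IV. Achievable Scheme for Theorem 1

We use three known facts about DPC [7], [8], [15].

**(D1)** For each mode, rates arbitrarily close to $(p_1,p_2)$ are achieved by codes whose codewords all have empirical covariance $\preceq\mathbf K$. To get the last property, design the code for $(1-\epsilon)\mathbf K$ and replace the rare violating codewords by zero.

**(D2)** Every point of $\mathcal Q$ has $(p_1,c_2+p_2)\in\mathcal C$. This follows by using $\mathbf S-\mathbf K$ as an extra DPC layer for user 2, encoded first.

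**(D3)** For $\theta\ge1$,
$$\max_{\mathcal C}(R_1+\theta R_2)=\max_{\mathbf 0\preceq\mathbf K\preceq\mathbf S\in\mathcal S}\big[f_1(\mathbf K)+\theta\big(f_2(\mathbf S)-f_2(\mathbf K)\big)\big].$$

Suppose that (1)–(2) hold. Divide time into steps $1,\dots,r$ on which all the functions are constant, with every window endpoint a step boundary. Let $\hat m_i$ and $\hat c_{k,i}$ be the integrals of $m_1+m_2$ and $c_k$ over step $i$. Each point of $\mathcal Q$ is a finite convex combination of modes, so we divide each step into blocks with one mode each. Fix $\epsilon>0$.

**Definition 5 (Streaming rate splitting).** Give each update $(1-\epsilon)nB$ nats. By (1), it can be split into one private and one common piece for each step of its window, at rates $(1-\epsilon)p_k$ and $(1-\epsilon)m_k$. Fill unused positions with dummy data drawn from $\omega$. The two common pieces of step $i$ form an index $w_i$.

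For every sequence $(w_1,\dots,w_i)$, use $\omega$ to draw an independent codeword for step $i$, with independent $\mathcal N(\mathbf 0,\mathbf S-\mathbf K)$ entries in each block. In step $i$, send the codeword of the true sequence. In each block, add a codeword from (D1) that carries private data and is cyclically shifted by a uniform amount drawn from $\omega$.

The random shift ensures that every channel use has covariance $\preceq\mathbf S$.

At a deadline that ends step $b$, user $k$ first decodes $(w_1,\dots,w_b)$. We use a Gaussian metric against non-Gaussian interference, as in [18]. Let $\boldsymbol\Sigma_{\mathbf K}=\mathbf I+\mathbf H_k\mathbf K\mathbf H_k^{\mathsf T}$, and let $\phi_{\mathbf K}$ be the density of $\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf K})$. The *score* of a candidate in step $i$ is
$$\sum\log\frac{\phi_{\mathbf K}(\mathbf y_k-\mathbf H_k\mathbf x_0)}{\phi_{\mathbf S}(\mathbf y_k)},$$
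where the sum runs over the channel uses of the step and $\mathbf x_0$ is the candidate's common symbol. The decoder looks for a unique candidate with score at least $n(\hat c_{k,i}-\epsilon')$ in every step $i\le b$.

Consider the true candidate, and condition on a private codeword with empirical covariance $\hat{\mathbf K}\preceq\mathbf K$. The mean score per channel use in that block is
$$c_k+\tfrac12\operatorname{tr}\big[(\boldsymbol\Sigma_{\mathbf K}^{-1}-\boldsymbol\Sigma_{\mathbf S}^{-1})\,\mathbf H_k(\mathbf K-\hat{\mathbf K})\mathbf H_k^{\mathsf T}\big]\ge c_k .$$
The score has variance $O(n)$, so the true candidate passes with probability tending to one.

Now consider a candidate that first differs from the truth in step $a$, which requires $\hat m_a>0$. Its codewords in steps $a,\dots,b$ are independent of the output. The exponential of its total score over these steps therefore has mean one. By Markov's inequality, it passes with probability at most $\exp(-n\sum_{i=a}^b(\hat c_{k,i}-\epsilon'))$.

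There are at most $\exp(n(1-\epsilon)\sum_{i=a}^b\hat m_i)$ such candidates. By (2), the probability that any of them passes is at most $\exp(-n(\epsilon\hat m_a-r\epsilon'))$. This vanishes for small $\epsilon'$.

User $k$ then subtracts the common codewords and decodes its private pieces by (D1). Letting $\epsilon\to0$ slowly with $n$ proves sufficiency.

## V. Converse of Theorem 1

### A. An Extremal Inequality

Call weights $\lambda_1,\lambda_2,\mu_1,\mu_2\ge0$ *admissible* if $\lambda_1+\lambda_2\ge\max\{\mu_1,\mu_2\}$. For such weights, let $h$ be an index with $\mu_h\ge\mu_{\bar h}$, and put
$$F=\max_{\mathcal Q}\,(\lambda_1c_1+\lambda_2c_2+\mu_1p_1+\mu_2p_2).$$
The next lemma is the block form of the inequality of Geng and Nair.

**Lemma 1.** *Let $X,Y_1,Y_2$ be the inputs and outputs of $\ell$ channel uses that obey the input constraint. Let $(G,U)\to X\to(Y_1,Y_2)$ be a Markov chain. For admissible weights,*
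$$\lambda_1I(G;Y_1)+\lambda_2I(G;Y_2)+\mu_hI(U;Y_h|G)+\mu_{\bar h}I(X;Y_{\bar h}|G,U)\le\ell F .$$

### B. The Backlog of an Arbitrary Code

Fix a deliverable finite timetable and a sequence of codes for it. Write $Y_k(t,t']$ for the outputs of user $k$ during $(t,t']$.

The generations and deadlines are the *events*. Order them by time, placing deadlines first in a tie. A *phase* is the possibly empty interval between two consecutive events. An update is *pending* between its two events. At most two updates are pending in a phase. The first one generated is the *senior*, and the other, if there is one, is the *junior*. By disjointness, a phase with two pending updates opens with the generation of the junior and closes with a deadline.

Consider an event at time $t$. Let $O$ consist of $\omega$ and all updates whose deadline events have occurred, including the present event. Suppose that some update is pending after the event. Let $W$ be the senior, with user $k$ and deadline $d$, and define
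$$Z=\big(O,\,Y_{\bar k}(0,t]\big),\qquad x=I\big(W;Y_k(t,d]\,\big|\,Z\big),\qquad y=I\big(Z;Y_k(t,d]\big). \tag{3}$$
The quantity $x$ plays the role of the data not yet sent, and $y$ that of the backlog.

In each phase, give user $k$ an initial pair $(x_k,y_k)$ and a final pair $(x_k',y_k')$ as follows.

- The initial pair of the senior's user is (3) at the opening event. The initial pair of the junior's user is $(H(W),0)$, where $W$ is the junior update.
- An update that is pending in the phase and stays pending after the closing event is then the senior. Its user's final pair is (3) at the closing event.
- All other pairs are $(0,0)$.

Put $u_k=x_k-x_k'$ and $v_k=y_k'-y_k$. All these quantities are $O(n)$. They have two telescoping properties.

**(T1)** *Over the phases in which an update of user $k$ with size $B$ is pending, $\sum u_k=nB+o(n)$.* The sum equals the first value of $x_k$. For an update generated as a junior, this is $H(W)$. For one generated as a senior, $O$ contains all earlier updates. The earlier outputs are then independent of $(W,Y_k(s,d])$ given $O$. Hence $x_k=I(W;Y_k(0,d]\,|\,O)=H(W)-o(n)$ by Fano's inequality.

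**(T2)** *Over any run of consecutive phases that ends at a deadline of user $k$, $\sum v_k\le0$.* Each $y_k'$ is either zero or equal to the next $y_k$. The last $y_k'$ is zero, and every $y_k$ is nonnegative.

### C. The Bound for One Phase

**Lemma 2.** *For every phase of duration $\tau$ and all admissible weights,*
$$\mu_1u_1+\mu_2u_2-\lambda_1v_1-\lambda_2v_2\le n\tau F+o(n).$$

*Proof.* The claim is trivial if nothing is pending. Otherwise relabel the users so that the senior update $W_1$ belongs to user 1. Let $W_2$ be the junior update, or a constant if there is none.

Let the phase be $(t,t']$, with inputs $X$ and outputs $Y_1,Y_2$. Put $Y_k^-=Y_k(0,t]$, and take $O$ and $Z=(O,Y_2^-)$ at the opening event. At most one update of the phase stays pending after it. Let $V$ be the outputs of that update's user from $t'$ to its deadline, and let $V$ be constant if there is no such update. Causality and the absence of feedback give two facts.

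**(P1)** $W_2$ is independent of $(O,W_1)$. Given $(O,W_1)$, the pair $(Y_1^-,Y_2^-)$ is independent of $(W_2,Y_1,Y_2,V)$.

**(P2)** $X$ is a function of $(O,W_1,W_2)$. The noise in the phase is independent of $(O,W_1,W_2,Y_1^-,Y_2^-,V)$.

We take $G=(Z^*,V)$, where $Z^*$ is either $Z$ or $(Z,Y_1^-)$, as specified below. Define
$$\pi_1=I(W_1;Y_1|G),\qquad \pi_2=H(W_2|G),\qquad \sigma=\pi_1+H(W_2|G,W_1).$$
We first claim that
$$\sum_k\lambda_kI(G;Y_k)+(\mu_h-\mu_{\bar h})\pi_h+\mu_{\bar h}\sigma\le n\tau F+o(n). \tag{4}$$
By (P2), Lemma 1 applies with $U=W_h$. The pair $(G,Y_2)$ contains everything from which $W_2$ is decoded, so $H(W_2|G,Y_2)=o(n)$. If $h=1$, then (4) follows from
$$I(X;Y_2|G,W_1)=H(W_2|G,W_1)-o(n).$$
If $h=2$, it follows from $I(W_2;Y_2|G)=\pi_2-o(n)$ and
$$I(X;Y_1|G,W_2)=I(W_1;Y_1|G,W_2)\ge\pi_1-I(W_1;W_2|G)=\sigma-\pi_2 .$$

In view of (4), it remains to show that
$$E:=(\mu_h-\mu_{\bar h})(u_h-\pi_h)+\mu_{\bar h}(u_1+u_2-\sigma)\le\sum_k\lambda_k\big(I(G;Y_k)+v_k\big)+o(n). \tag{5}$$

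*Case 1: there is no junior, or the phase closes with the junior's deadline.* Take $Z^*=Z$. Then
$$x_1=I(W_1;Y_1,V|Z),\qquad x_1'=I(W_1;V|Z,W_2,Y_2),$$
$$y_1=I(Z;Y_1,V),\qquad y_1'=I(Z,W_2,Y_2;V).$$
Also $u_2=H(W_2)$ and $v_2=0$. Put
$$\beta=I(W_2,Y_2;V|Z),\qquad \eta=I(W_2;V|Z,W_1).$$
By (P2), $x_1'=I(W_1,W_2;V|Z)-\beta$, so $u_1=\pi_1+\beta-\eta$. By (P1),
$$u_2=\eta+H(W_2|G,W_1)=I(W_2;V|Z)+\pi_2 .$$
Thus $u_1+u_2=\sigma+\beta$, and $u_k\le\pi_k+\beta$ for both $k$. It follows that $E\le\mu_h\beta\le(\lambda_1+\lambda_2)\beta$.

Since $v_1=\beta-I(Z;Y_1|V)$, we have $\beta\le I(G;Y_1)+v_1$. Since $W_2$ is decoded from $(Z,Y_2)$, we have $\beta\le I(Y_2;V|Z)+o(n)\le I(G;Y_2)+o(n)$. This proves (5).

*Case 2: there is a junior, and the phase closes with the senior's deadline.* Here $u_1=I(W_1;Y_1|Z)$ and $v_1=-I(Z;Y_1)$. The final pair of user 2 is defined through $(O,W_1,Y_1^-,Y_1)$. By (P1), past outputs may be added or removed, so
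$$x_2'=I(W_2;V|Z^*,W_1,Y_1),\qquad v_2=I(Z^*,W_1,Y_1;V).$$
Put
$$\zeta=I(Z^*;Y_1|Z),\qquad \beta=I(Y_1;V|Z^*),\qquad \eta=I(Y_1;V|Z^*,W_1).$$
The chain rule gives
$$\max\{\beta,\eta\}\le v_2,\qquad I(G;Y_1)+v_1=\zeta+\beta .$$
So it suffices to show that $E\le\lambda_1(\zeta+\beta)+\lambda_2v_2+o(n)$.

By (P2), $x_2'=I(W_2;V|Z^*,W_1)-\eta$. Together with (P1), this gives
$$u_2=H(W_2|G,W_1)+\eta\le\pi_2+\eta,$$
$$u_1+\eta=I(W_1,Z^*,V;Y_1|Z)=\pi_1+\zeta+\beta .$$
In particular, $u_1+u_2=\sigma+\zeta+\beta$. We now choose $Z^*$ according to the weights.

a) If $h=1$, take $Z^*=Z$. Then $\zeta=0$, and
$$E\le\mu_1\beta\le\lambda_1\beta+\lambda_2v_2 .$$

b) If $h=2$ and $\lambda_1\le\mu_1$, take $Z^*=Z$. Then
$$E\le(\mu_2-\mu_1)\eta+\mu_1\beta\le\lambda_1\beta+(\mu_2-\lambda_1)v_2\le\lambda_1\beta+\lambda_2v_2 .$$

c) If $h=2$ and $\lambda_1>\mu_1$, take $Z^*=(Z,Y_1^-)$. Now $W_1$ is decoded from $(Z^*,Y_1)$, so $\eta\le I(W_1,Y_1;V|Z^*)\le\beta+o(n)$. Hence
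$$E\le\mu_1\zeta+\mu_2\beta+o(n)\le\lambda_1(\zeta+\beta)+\lambda_2v_2+o(n).\qquad\blacksquare$$

### D. Completing the Converse

Pass to a subsequence along which $u_k/n$ and $v_k/n$ converge in every phase, and let $u_k,v_k$ now denote the limits. For a phase of duration $\tau$, let $\mathcal E$ be the set of $(u,v)\in\mathbb R^4$ such that
$$u_k\le p_k+m_k,\qquad v_k\ge m_1+m_2-c_k,\qquad k=1,2, \tag{6}$$
for some $(c_1,c_2,p_1,p_2)\in\tau\mathcal Q$ and $m_1,m_2\ge0$.

The set $\mathcal E$ is the sum of a compact convex set and a polyhedral cone, so it is closed and convex. A functional $\mu\cdot u-\lambda\cdot v$ is bounded above on $\mathcal E$ exactly when its weights are admissible, and its supremum is then $\tau F$. By Lemma 2 and the separation theorem, the limit $(u,v)$ lies in $\mathcal E$.

Choose a solution of (6) in every phase. At least one user has final pair $(0,0)$ and hence $v_k\le0$, so the solution vanishes when $\tau=0$. In the other phases, divide it by $\tau$ to obtain the step functions. Set the functions to zero outside the phases.

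Summing (6) and using (T1) gives (1). Using (T2) gives (2) at event times, and hence at all times by piecewise linearity. This proves Theorem 1.

## VI. Proof of Theorem 2

If $\mathbf A_1\preceq\alpha\mathbf A_2$ with $\alpha\ge1$, then $f_1\le\alpha f_2$, because $\log(1+\alpha z)\le\alpha\log(1+z)$ for $z\ge0$. By (D3), this implies
$$R_1+\alpha R_2\le\alpha C_2\quad\text{on }\mathcal C. \tag{7}$$

### A. Two Updates

The gradient of $f_k$ at $\mathbf S$ is $\frac12(\mathbf A_k^{-1}+\mathbf S)^{-1}$. The two gradients are incomparable under $\preceq$, since $\mathbf A_1$ and $\mathbf A_2$ are. Take $\mathbf K=\mathbf S-\mathbf z\mathbf z^{\mathsf T}$ for two suitable short vectors $\mathbf z$. For some $\gamma>0$, this gives a mode $(\mathbf S,\mathbf K_1)_1$ with $c_2-c_1\ge\gamma$ and a mode $(\mathbf S,\mathbf K_2)_2$ with $c_1-c_2\ge\gamma$.

Give user 1 the window $(0,2]$ with size $C_1+\gamma$. Give user 2 the window $(1,2]$ with size $C_2$. On $(0,1]$ use the first mode with $(m_1,m_2)=(c_1+\gamma,0)$. On $(1,2]$ use the second mode with $(m_1,m_2)=(0,c_2)$. Then (1)–(2) hold: receiver 2 never falls behind, and receiver 1 falls behind by $\gamma$ and catches up by time 2.

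A DPC schedule must have $R_2=C_2$ on $(1,2]$. There $R_1=0$ by (7), which holds for some finite $\alpha$ because $\mathbf A_2$ is positive definite. User 1 therefore receives at most $C_1$. This proves (i).

### B. Average AoI

For the channel in (ii), put $a=\frac12\log(1+2P)$ and $b=\frac12\log(1+P)$. Then $C_1=C_2=C:=a+b$. The construction above works with $\mathbf K_1=\mathrm{diag}(P,0)$, $\mathbf K_2=\mathrm{diag}(0,P)$ and $\gamma=a-b$.

Scale that construction by $L_2$ and repeat it. User 1 receives $2aL_2$ per cycle of length $2L_2$. Let $B_1$ be a multiple of $2aL_2$, and let the windows of user 1 be consecutive runs of whole cycles. Then $\Delta_2=2L_2$ and $\Delta_1=\frac32B_1/a$. Hence
$$\frac{\Delta_1}{L_1}+\frac{\Delta_2}{L_2}=\frac{3C}{2a}+2\to4.25\qquad(P\to0).$$

Now consider any DPC schedule. The age grows at unit rate after each delivery. So for any interval $I$ and fixed $q>0$,
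$$\int_I\Big(q-\frac{\delta_k}{L_k}\Big)\le\frac{L_k}{2}\sum_j(q-\ell_j)_+^2+O(L_k), \tag{8}$$
where $\ell_jL_k\ge L_k$ are the lengths of the windows of user $k$ inside $I$. Taking $k=2$ and $q=2$ gives
$$\int_I\delta_2/L_2\ge\tfrac32|I|-O(L_2).$$

By (7) and symmetry, $R_1+2R_2\le2C$ and $2R_1+R_2\le2C$. Over a window of user 2 with length $\ell L_2$, we therefore have
$$\int(1-R_1/C)\ge L_2\max\{2-\ell,\tfrac12\}.$$
For $q\in\{3,\frac72\}$ and $\ell\ge1$,
$$\tfrac12(q-\ell)_+^2\le(q-\tfrac32)^2\max\{2-\ell,\tfrac12\}.$$
By convexity and monotonicity, it is enough to check this at $\ell=1$ and $\ell=\frac32$.

Let $I$ be a window of user 1, and put $\rho=L_1/|I|\le1$. Then $\int_I(1-R_1/C)\le(1-\rho)|I|$. Using (8) with $q=2,3,\frac72$ gives
$$\int_I\frac{\delta_2}{L_2}\ge\big(\tfrac32+\psi(\rho)\big)|I|-O(L_2),\qquad \psi(\rho)=\max\Big\{0,\frac{9\rho-3}{4},4\rho-2\Big\}.$$

Next apply (8) on $[0,T]$ with $k=1$ and $q=3$. The window $I$ contributes $|I|\chi(\rho)$ to the right side, where $\chi(\rho)=(3\rho-1)_+^2/(2\rho)$ is convex. Checking $\rho=\frac13,\frac57,1$ shows that $\chi-\psi\le\frac2{35}$ on $(0,1]$.

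The windows of user 1 and the intervals between them divide $[0,T]$ into at most $2T/L_1+1$ pieces. Adding the bounds over these pieces gives
$$\frac{\Delta_1}{L_1}+\frac{\Delta_2}{L_2}\ge\frac92-\frac2{35}-O(L_2/L_1).$$
This exceeds 4.44 when $B_1/B_2$ is large, which proves (ii).

## VII. Proof of Theorem 3

Write $L=L_2$. Let $C_*=C_\Sigma$ for general codes and $C_*=C_1$ for DPC schedules, and put $\Lambda=\max\{\kappa C_2,3C_*\}$. For the mode in (H), the pair $(c_1,C_2-c_2)$ is a DPC rate pair. Hence $\kappa>1$.

### A. Lower Bound

Take a timetable with both average ages finite. Let $(s_j,d_j]$ be the windows of user 2, with $d_0=0$. Define the extra lengths $e_j=d_j-s_j-L\ge0$ and the gaps $g_j=s_j-d_{j-1}\ge0$. Fix $T=d_N$. Let $T_e=\sum_{j\le N}e_j$ and $T_g=\sum_{j\le N}g_j$, and let $\nu$ be the number of updates of user 1 that are due by $T$. We claim that
$$\nu B_1\le\kappa C_2T_e+C_*T_g . \tag{9}$$

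For a DPC schedule, (9) follows from $R_1+\kappa R_2\le\kappa C_2$ in the windows of user 2 and $R_1\le C_1$ in the gaps.

For a general code, apply Theorem 1 to the windows due by $T$. Let $\theta(t)=\kappa$ in the windows of user 2 and $\theta(t)=1$ in the gaps. At each deadline $d_j$, take (2) with $t=d_{j-1}$, and add $\kappa-1$ times (2) with $t=s_j$. Summing over $j$ gives $\int_0^T\theta(m_1+m_2)\le\int_0^T\theta c_2$. By (1) and (D2),
$$\nu B_1+\kappa NB_2\le\int_0^T\big[p_1+\theta(c_2+p_2)\big]\le\kappa C_2(NL+T_e)+C_\Sigma T_g,$$
which is (9).

Put $z_j=L+e_j+g_j$. For $j\ge2$,
$$\int_{d_{j-1}}^{d_j}\big(\delta_2-\tfrac32L\big)=e_{j-1}z_j+\tfrac12z_j(e_j+g_j)\ge Le_{j-1}+\tfrac L2(e_j+g_j)+\tfrac12e_j^2 . \tag{10}$$
Sum over $j$, use $\frac12e_N^2-Le_N\ge-\frac12L^2$, and apply (9):
$$\int_0^T\big(\delta_2-\tfrac32L\big)\ge\frac L2(3T_e+T_g)-O(1)\ge\frac{3LB_1}{2\Lambda}\,\nu-O(1).$$
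The deliveries to user 1 divide $[0,T]$ into $\nu+1$ intervals, so $\int_0^T\delta_1\ge T^2/(2(\nu+1))$. Letting $N\to\infty$ yields
$$\Delta_1\big(\Delta_2-\tfrac32L\big)\ge\frac{3LB_1}{4\Lambda}. \tag{11}$$

Now allow windows of the same user to overlap. Discard every window that contains another of the same user, keeping one copy of identical windows. This leaves the ages unchanged.

Merge each connected cluster of the first $N$ windows of user 2 into one update. Merge all updates of user 1 that are due by $T$ into one. The result is deliverable and has disjoint windows. So (9) holds, with $T_g$ the length not covered by windows of user 2 and $T_e=T-T_g-NL$.

The single-user capacity bound gives $d_j-s_i\ge(j-i+1)L$ for $i\le j$. Put
$$\hat s_1=s_1,\qquad \hat s_{j+1}=\max\{s_{j+1},\hat s_j+L\},\qquad \hat d_j=\min\{d_j,\hat s_{j+1}\}\ \ (j<N),\qquad \hat d_N=d_N .$$
The windows $(\hat s_j,\hat d_j]$ are disjoint, have length at least $L$, lie inside the original windows, and leave the same gaps. Their age is pointwise no larger than the original age. Applying (10) to them proves (11) in this case too.

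### B. Achievable Schemes

Update user 2 back to back at rate $C_2$. Once per period, spread one update of user 1 over $N$ consecutive updates of user 2, in one of the following two ways. Let $A$ be the resulting integral of $\delta_2-\frac32L$ over one period.

*Slowing down.* Choose $(R_1,R_2)\in\mathcal C$ with $R_1/(C_2-R_2)$ close to $\kappa$. Use this pair for a time $B_1/(NR_1)$ in each of the $N$ windows. Each window grows by $e=B_1(C_2-R_2)/(NR_1C_2)$. By the identity in (10), $A\le\frac32Ne(L+e)$. For large $N$, this is arbitrarily close to $3LB_1/(2\kappa C_2)$.

*Pausing.* Insert a gap $g=B_1/(NC_*)$ before each of the $N$ windows. The window of user 1 covers these gaps and windows. A DPC schedule serves user 1 at rate $C_1$ in the gaps.

A general code instead uses in the gaps a mode $(\mathbf S,\mathbf K)_1$ with $p_1+c_2=C_\Sigma$, which exists by (D3), and sets $(m_1,m_2)=(c_2,0)$. In the $N$ windows it uses the mode of (H) with $(m_1,m_2)=(0,c_2)$. Elsewhere $m_1=m_2=0$.

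Condition (1) holds, and receiver 2 never falls behind. Receiver 1 falls behind by at most $C_2g$ in each gap. In the next window it can recover $(c_1-c_2)L>0$. Hence (2) holds for large $N$. For both kinds of scheme,
$$A=\tfrac12Ng(L+g)\to\frac{LB_1}{2C_*}.$$

The better of the two methods makes $A$ arbitrarily close to $3LB_1/(2\Lambda)$. Fix $N$ and lengthen the period $T$ in steps of $L$. Then $\Delta_1=T/2+O(1)$ and $\Delta_2-\frac32L=A/T$. This matches (11) and proves both limits.

### C. The Size of the Gain

Since $\kappa>1$, we have $C_\Sigma\le\kappa C_2$. The ratio of the two limits is therefore at most 3.

To approach 3, take $\mathbf H_2=\mathbf I_4$, $\mathbf H_1=(\sqrt\alpha,0,0,0)$ with $1<\alpha\le1.5$, and total power 1000. Condition (H) holds with $\mathbf S=250\,\mathbf I$ and $\mathbf K=\mathrm{diag}(0,250,250,250)$. By (7), $\kappa\le\alpha$. Also $3C_1\le C_2$, because $1501^3<251^4$. The ratio is thus at least $3/\alpha$, which tends to 3 as $\alpha\to1$. This completes the proof of Theorem 3.

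*Remark 1.* A strict gain already occurs with two transmit antennas and single-antenna users. Take $\mathbf H_1=(\sqrt{1.2},\sqrt{0.1})$, $\mathbf H_2=(1,0)$ and total power 10. Condition (H) holds with $\mathbf S=\mathrm{diag}(10,0)$ and $\mathbf K=\mathbf 0$. By uplink–downlink duality [19], for $\theta\ge1$,
$$\max_{\mathcal C}(R_1+\theta R_2)=\max_{0\le q\le10}\Big[\tfrac12\log(11+1.3q-0.1q^2)+\tfrac{\theta-1}2\log(11-q)\Big].$$
The objective is concave in $q$, and its derivative at $q=0$ gives $\kappa=2.3$. Taking $\theta=1$ gives $C_\Sigma=\frac12\log15.225$, while $C_1=\frac12\log14$ and $C_2=\frac12\log11$. Hence $\kappa C_2<3C_1<3C_\Sigma$. On this channel, DPC schedules miss part of the AoI region for every choice of update sizes.

## VIII. Conclusions and Discussions

For two users with long updates and one update in flight each, we determined every timetable that a Gaussian MIMO broadcast channel can support. The answer involves the rates at which each receiver can absorb a common layer, and scheduling inside the capacity region can fall strictly short of it. The gain arises because one receiver can decode part of the other's update first. The intended receiver then catches up while the transmitter serves the first one.

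The factor three in Theorem 3 concerns the excess age at one end of the tradeoff. The gain that we prove in the middle of the tradeoff is about four percent. Corollary 1 reduces the search for an optimal timetable to a deterministic optimization, but does not solve it in closed form. Apart from the limits in Theorem 3, we have not determined whether overlapping windows for one user can lower the AoI. Three or more users, and finite blocklengths, also remain open.

## Appendix

### A. Proof of Lemma 1

The left side of Lemma 1 equals $\sum_k\lambda_kI(X;Y_k)+\Psi$, where
$$\Psi=\mu_hI(X;Y_h|G)-\sum_k\lambda_kI(X;Y_k|G)+\mu_{\bar h}I(X;Y_{\bar h}|G,U)-\mu_hI(X;Y_h|G,U).$$
Consider a single channel use with $\mathbb E[XX^{\mathsf T}]\preceq\mathbf S$. Geng and Nair [15, Theorem 2 and Corollary 2 of the arXiv version] prove that
$$\Psi\le\max_{\mathbf 0\preceq\mathbf K'\preceq\mathbf K\preceq\mathbf S}\Big[\mu_hf_h(\mathbf K)-\sum_k\lambda_kf_k(\mathbf K)+\mu_{\bar h}f_{\bar h}(\mathbf K')-\mu_hf_h(\mathbf K')\Big], \tag{12}$$
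provided that the channel matrices are invertible and $\lambda_1+\lambda_2>\mu_h>\mu_{\bar h}>0$.

Continuity extends (12) to all admissible weights. For general matrices, replace $\mathbf H_k$ by $(\mathbf A_k+\epsilon\mathbf I)^{1/2}$. This is equivalent to giving receiver $k$ an additional observation of $\sqrt\epsilon X$ in unit noise. It changes each term by at most $\frac\epsilon2\operatorname{tr}\mathbf S$ times its weight, so we may let $\epsilon\to0$.

For $\ell$ channel uses, put $G_i=(Y_1^{i-1},Y_{2,i+1}^{\ell})$. Let $A$ be $G$ or $(G,U)$. The chain rule and the Csiszár sum identity [20] give, for both $k$,
$$I(X;Y_k|A)=\sum_iI(X_i;Y_{k,i}|A,G_i)+\Gamma(A),$$
where $\Gamma(A)=\sum_iI(Y_{2,i+1}^{\ell};Y_{1,i}|A,Y_1^{i-1})\ge0$. In $\Psi$, the coefficient of $\Gamma(G)$ is $\mu_h-\lambda_1-\lambda_2\le0$. The coefficient of $\Gamma(G,U)$ is $\mu_{\bar h}-\mu_h\le0$. Drop both terms.

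Let $\mathbf S\in\mathcal S$ be the average input covariance. Apply (12) to $X_i$ with $i$ uniform on $\{1,\dots,\ell\}$, using $(i,G,G_i)$ in place of $G$. Adding $\lambda_kI(X;Y_k)\le\lambda_k\ell f_k(\mathbf S)$ for $k=1,2$ bounds the left side by $\ell$ times the weighted rates of a mode. This is at most $\ell F$. ∎

### B. Proof of Corollary 1

The first statement follows from Theorem 1. The second uses a cutting and repetition argument; a finite-horizon approximation of this kind appears in [6] for the noise-free model.

Cut a deliverable timetable into intervals of length $T$. Drop the windows that cross a cut, and restart both ages at zero at each cut. This does not increase the ages. Each piece satisfies (1)–(2) by restriction, so $J^*\ge J_T$.

Conversely, take a timetable in $[0,T]$ whose cost is within $1/T$ of $J_T$. Its total age area is $O(T)$. An age value $a$ forces an area of at least $a^2/2$. Hence both ages at time $T$, and both first delivery times, are $O(\sqrt T)$.

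Append one single-user update for each user, which takes time $L_1+L_2$, and repeat the result with independent codes. The appended interval adds area $O(\sqrt T)$. Each period starts with ages at most $L_1+L_2$, which adds $O(\sqrt T)$ before the first deliveries. Thus $J^*\le J_T+O(T^{-1/2})$. ∎
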